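# Convergence of Over-the-Air Decentralized Learning through a Single Quadratic Inequality

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we give a short, self-contained proof of the convergence theorem of Qiao et al. for *DLLR-OA*, a decentralized learning algorithm with masked and noisy communication. The main difficulty is to bound the disagreement between clients. Existing arguments either expand it through products of mixing matrices or show that it contracts from round to round. We move every term that is not orthogonal to the sampling noise to the other side of the update and take one norm over the whole run. This leaves a quadratic inequality in one real unknown. Together with the usual descent step, it gives the theorem with its stated constants and step lengths, for arbitrary initial models and arbitrarily correlated errors. The same lines give a stronger bound for a wider range of step lengths.

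**CCS CONCEPTS:** Computing methodologies → Distributed algorithms.

**KEYWORDS:** decentralized learning, over-the-air computation, convergence analysis, consensus error

## 1 INTRODUCTION

In decentralized learning, clients train a common model by combining local stochastic gradient steps with averaging among neighbors [6]. On a wireless network, the channel itself can form the averages, although only some model components fit into the available subcarriers and these arrive distorted. Qiao et al. [8] designed *DLLR-OA* for this setting. Their main result [8, Theorem 1] measures the effect of both errors on convergence for smooth non-convex losses.

A proof of that result faces three obstacles. (1) **Changing topology.** The mixing matrix varies over time, so expanding the iterates produces long matrix products. (2) **Dependent errors.** A mask may be chosen from the current gradient, so the errors can be biased and correlated with the sampling noise. (3) **Two scales.** Sampling noise must be amplified by only $1/(1-\rho^2)$, where $1-\rho$ is the spectral gap, while the other perturbations are amplified by $1/(1-\rho)^2$.

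One rearrangement of the update handles all three. Our contributions are the following:

- We bound the total disagreement by one scalar quadratic inequality, with no matrix products, geometric sums or per-round contraction estimate.
- We derive [8, Theorem 1] in full, using only elementary inner-product inequalities and the quadratic upper bound for smooth functions.
- As a by-product, we enlarge the admissible step length by a factor of at least $\sqrt n$ and reduce the spectral-gap terms by a factor of at least $n$, where $n$ is the number of clients.

## 2 RELATED WORK

The only proof of the theorem that we know is the outline in [8], which follows Lian et al. [6]. It bounds products of mixing matrices, derives a disagreement bound that still contains the gradient of the global loss, and absorbs that gradient into a descent inequality. Tang et al. [10] analyzed compressed communication in the same framework, assuming independent and unbiased compression.

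The shortest technique we know for neighboring non-convex results is a recursion for the consensus distance, as in Koloskova et al. [3] and Kong et al. [4]. Takezawa et al. [9] recently refined this analysis to use the whole spectrum of the mixing matrix, and Alghunaim [1] gave a one-step Lyapunov analysis of gradient tracking. These works prove different statements. Section 5 compares our proof with their technique adapted to the present one.

Several of our ingredients are borrowed. The descent step is the standard one [2, 6], with the errors handled as in [8, Lemma 3], and we prove it again below. Centering the local gradients, so that only their heterogeneity affects the disagreement, appears for example in Yu et al. [12]. Taking norms of entire trajectories comes from input-output stability theory and was used for gradient tracking by Xu et al. [11] and Nedić et al. [7]. Larsson and Michelusi [5] bound the root-mean-square error of a noisy contraction by a quadratic equation and an induction, and apply this to strongly convex losses.

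What we add is the rearrangement (9) and its estimate (10), which make the trajectory norm sufficient for the stochastic, non-convex iteration with dependent errors.

## 3 PRELIMINARIES

### 3.1 Decentralized Learning Model

There are $n\ge2$ clients, who minimize

$$f(\theta)=\frac1n\sum_{i=1}^n f_i(\theta),\qquad f_i(\theta)=\mathbb E_{\xi\sim\mathcal D_i}F_i(\theta,\xi),\qquad \theta\in\mathbb R^d .$$

In round $t$, client $i$ holds a model $\theta_i^t$ and computes $g_i^t=\nabla F_i(\theta_i^t,\xi_i^t)$. The mixing matrix is $\mathcal W^t=(W_{ij}^t)$.

We use the usual sampling model, which is implicit in [8]. Let $\mathcal F^t$ be the history before the samples of round $t$ are drawn, including $\mathcal W^t$ and the current models. Given $\mathcal F^t$, the vectors $g_1^t,\dots,g_n^t$ are independent with means $\nabla f_i(\theta_i^t)$.

As in [8, Definition 2], matrices carry the Frobenius norm. For $A\in\mathbb R^{n\times d}$, we write $\bar A$ for the average of its rows. The orthogonal projection $P=I-\frac1n\mathbf 1\mathbf 1^\top$ subtracts this average from every row.

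### 3.2 Over-the-Air Aggregation

Client $i$ chooses a mask $m_i^t\in\{0,1\}^d$. Its neighbors transmit the selected components simultaneously, and the client rescales the received signal to obtain a vector $\hat R_i^t$. The selection error and the communication error are

$$r_i^t=\sum_{j\ne i}W_{ij}^t\big(\theta_j^t\odot m_i^t-\theta_j^t\big),\qquad \epsilon_i^t=\hat R_i^t-\sum_{j\ne i}W_{ij}^t\big(\theta_j^t\odot m_i^t\big).$$

Both may depend on the current samples in any way. Table 1 lists the remaining symbols.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $\Theta^t,\ G^t,\ \epsilon^t,\ r^t$ | Matrices with rows $\theta_i^t,\ g_i^t,\ \epsilon_i^t,\ r_i^t$ |
| $\bar\theta^t$ | Average model |
| $X^t=P\Theta^t$ | Disagreement |
| $H^t,\ K^t$ | Matrices with rows $\nabla f_i(\theta_i^t),\ \nabla f_i(\bar\theta^t)$, so that $\bar K^t=\nabla f(\bar\theta^t)$ |
| $Z^t=G^t-H^t$ | Sampling noise |
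| $e^t=\epsilon^t+r^t$ | Total error in round $t$ |
| $\mathcal E$ | $\sum_{t=0}^{T-1}\big(\mathbb E\Vert\epsilon^t\Vert^2+\Delta^{(t)}\big)$, where $\Delta^{(t)}=\mathbb E\Vert r^t\Vert^2$ |

## 4 CONVERGENCE THROUGH A SINGLE QUADRATIC INEQUALITY

### 4.1 DLLR-OA Algorithm

For $t=0,\dots,T-1$, the algorithm of [8] sets $\theta_i^{t+1}=\hat R_i^t+W_{ii}^t\theta_i^t-\eta g_i^t$, with step length $\eta>0$. By the definitions of the two errors,

$$\Theta^{t+1}=\mathcal W^t\Theta^t-\eta G^t+e^t. \tag{1}$$

### 4.2 Convergence Analysis of DLLR-OA

We work under the four assumptions of [8].

**Assumption 1 (Lipschitzian gradient).** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (Bounded variance).** For all $i,t,\theta$, we have $\mathbb E\|g_i^t-\nabla f_i(\theta_i^t)\|^2\le\sigma_1^2$ and $\|\nabla f_i(\theta)-\nabla f(\theta)\|^2\le\sigma_2^2$.

**Assumption 3 (Mixing matrices).** Each $\mathcal W^t$ is symmetric and doubly stochastic.

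**Assumption 4 (Spectral gap).** There is a constant $\rho<1$ with $\max\{|\lambda_2(\mathcal W^t)|,|\lambda_n(\mathcal W^t)|\}\le\rho$ for all $t$.

The absolute values are not printed in [8], but Remark 2 shows that they are necessary. The symbols $\Theta^*$ and $\bar\theta^*$ are also left undefined there. We cover both natural meanings: the final iterate, and a minimizer of $f$ held by every client. We take $\mathbb E\|\Theta^0\|^2$ and $\mathcal E$ to be finite, since otherwise the bound says nothing.

**Theorem 1 ([8, Theorem 1], with terms regrouped).** *Let*

$$D_1=\frac{1-2L\eta}{2},\qquad D_3=1-\frac{54nL^2\eta^2}{(1-\rho)^2},\qquad D_2=\frac12-\frac{27nL^2\eta^2}{(1-\rho)^2D_3},$$

$$Q=\frac{3L^2\,\mathbb E\|\Theta^0\|^2}{2T(1-\rho^2)}+\frac{3nL^2\eta^2\sigma_1^2}{1-\rho^2}+\frac{27nL^2\eta^2\sigma_2^2}{(1-\rho)^2}+\frac{9L^2\mathcal E}{(1-\rho)^2T}.$$

*Suppose that Assumptions 1–4 hold, that $\eta^2\le\min\{1,\frac{(1-\rho)^2}{108nL^2}\}$, and that $D_2\neq0$, so that the following is defined. Then*

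$$\begin{aligned}
&\frac{D_1}{T}\sum_{t=0}^{T-1}\mathbb E\Big\|\frac1n\sum_{i=1}^n\nabla f_i(\theta_i^t)\Big\|^2+\frac{D_2}{T}\sum_{t=0}^{T-1}\mathbb E\Big\|\nabla f(\bar\theta^t)-\frac{\bar e^t}{2\eta D_2}\Big\|^2\\
&\quad\le\frac{\mathbb Ef(\bar\theta^0)-\mathbb Ef(\bar\theta^*)}{\eta T}+\frac{L\eta\sigma_1^2}{n}+\Big(\frac{2L}{nT\eta}+\frac1{2D_2nT\eta^2}\Big)\mathcal E\\
&\qquad+\frac1{D_3}\Big(Q+\frac{L^2\big(\mathbb E\|P\Theta^0\|^2-\mathbb E\|P\Theta^*\|^2\big)}{2nT}\Big).
\end{aligned} \tag{2}$$

**Proof (Theorem 1).** It suffices to take $\Theta^*=\Theta^T$, because replacing $\Theta^T$ by a common minimizer cannot decrease the right side. By (1) and induction, all iterates and gradients are square integrable.

For sequences of random $n\times d$ matrices, define

$$\langle A,B\rangle_T=\frac1{nT}\sum_{t=0}^{T-1}\mathbb E\langle A^t,B^t\rangle,\qquad \|A\|_T^2=\langle A,A\rangle_T .$$

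We identify a vector with the matrix having $n$ copies of it as rows. Then $\|\bar A\|_T^2=\frac1T\sum_t\mathbb E\|\bar A^t\|_2^2$, and both $A\mapsto\bar A$ and $A\mapsto PA$ are orthogonal projections. Assumptions 1–4, the independence of the samples, and $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$ give directly

$$\|H-K\|_T\le L\|X\|_T,\qquad \|PK\|_T\le\sigma_2,\qquad \|\mathcal WX\|_T\le\rho\|X\|_T, \tag{3}$$

$$\|Z\|_T^2\le\sigma_1^2,\qquad \|\bar Z\|_T^2\le\frac{\sigma_1^2}{n},\qquad \|e\|_T^2\le\frac{2\mathcal E}{nT}. \tag{4}$$

Since $\mathbb E[Z^t\mid\mathcal F^t]=0$, we also have

$$\langle\mathcal WX,PZ\rangle_T=\langle\bar H,\bar Z\rangle_T=\langle\bar K,\bar Z\rangle_T=0. \tag{5}$$

Put $c_t=\frac1{nT}\mathbb E\|X^t\|^2$, and let $X^+$ be the shifted sequence $(X^{t+1})_{t<T}$. Our one unknown is the number $s\ge0$ given by

$$s^2=\sum_{t=0}^{T}c_t=\|X\|_T^2+c_T=c_0+\|X^+\|_T^2. \tag{6}$$

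Finally, set

$$p=1-\rho^2-2\eta L,\qquad a=c_0+\eta^2\sigma_1^2,\qquad b=\eta\sigma_2+\|e\|_T. \tag{7}$$

**Lemma 1 (Disagreement).** *If $p>0$, then*

$$\frac{s^2}{2}\le\frac ap+\frac{2b^2}{p^2}. \tag{8}$$

*Proof.* Apply $P$, which commutes with $\mathcal W^t$, to (1). With $V^t=P(e^t-\eta H^t)$, the result is

$$X^{t+1}-V^t=\mathcal W^tX^t-\eta PZ^t. \tag{9}$$

Writing $H=K+(H-K)$ and using (3), we have $\|V\|_T\le b+\eta Ls$. Take the squared norm of (9), using Cauchy–Schwarz on the left and the orthogonality (5) on the right:

$$s^2-c_0-2s(b+\eta Ls)\ \le\ \|X^+-V\|_T^2\ =\ \|\mathcal WX\|_T^2+\eta^2\|PZ\|_T^2\ \le\ \rho^2s^2+\eta^2\sigma_1^2. \tag{10}$$

This says $ps^2\le a+2bs$. Since $2bs\le\frac p2s^2+\frac{2b^2}{p}$, we obtain (8). □

**Lemma 2 (Descent).** *For every $\eta>0$,*

$$D_1\|\bar H\|_T^2+\frac12\|\bar K\|_T^2-\frac1\eta\langle\bar K,\bar e\rangle_T\le\frac{\mathbb Ef(\bar\theta^0)-\mathbb Ef(\bar\theta^T)}{\eta T}+\frac{L\eta\sigma_1^2}{n}+\frac{2L\mathcal E}{nT\eta}+\frac{L^2}{2}\|X\|_T^2. \tag{11}$$

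*Proof.* Averaging the rows of (1) gives $\bar\theta^{t+1}-\bar\theta^t=\bar e^t-\eta\bar G^t$. Assumption 1 implies $f(x+y)\le f(x)+\langle\nabla f(x),y\rangle+\frac L2\|y\|^2$. Summing this along the run, and then using (4) and (5), we get

$$\begin{aligned}
\frac{\mathbb Ef(\bar\theta^T)-\mathbb Ef(\bar\theta^0)}{\eta T}
&\le\frac1\eta\langle\bar K,\bar e-\eta\bar G\rangle_T+L\eta\|\bar G\|_T^2+\frac L\eta\|\bar e\|_T^2\\
&\le\frac1\eta\langle\bar K,\bar e\rangle_T-\langle\bar K,\bar H\rangle_T+L\eta\|\bar H\|_T^2+\frac{L\eta\sigma_1^2}{n}+\frac{2L\mathcal E}{nT\eta}.
\end{aligned}$$

Now substitute $2\langle\bar K,\bar H\rangle_T=\|\bar K\|_T^2+\|\bar H\|_T^2-\|\bar H-\bar K\|_T^2$, and note that $\|\bar H-\bar K\|_T\le L\|X\|_T$ by (3). □

It remains to compare constants. The step-length condition gives $\frac12\le D_3\le1$, and so $D_2=1-\frac1{2D_3}\in(0,\frac12]$. It also gives $\eta L\le\frac{1-\rho}{10}$, and so $p\ge\frac45(1-\rho^2)\ge\frac45(1-\rho)$.

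In (8), use $\|X^0\|\le\|\Theta^0\|$ to bound $a$, and $(x+y)^2\le4x^2+\frac43y^2$ to bound $b^2$. This yields

$$\frac{L^2s^2}{2}\le\frac{5L^2}{4(1-\rho^2)}\Big(\frac{\mathbb E\|\Theta^0\|^2}{nT}+\eta^2\sigma_1^2\Big)+\frac{L^2}{(1-\rho)^2}\Big(\frac{25}{2}\eta^2\sigma_2^2+\frac{25\,\mathcal E}{3nT}\Big)\le\frac Qn, \tag{12}$$

where the last comparison holds term by term. By (6) and $D_3\le1$, the last term of (11) therefore satisfies

$$\frac{L^2}{2}\|X\|_T^2\le\frac{L^2(s^2-c_T)}{2D_3}\le\frac1{D_3}\Big(Q+\frac{L^2(c_0-c_T)}{2}\Big),$$

which is the last line of (2). For any $D\in(0,\frac12]$, expanding the square and using (4) gives

$$D\Big\|\bar K-\frac{\bar e}{2\eta D}\Big\|_T^2\le\frac12\|\bar K\|_T^2-\frac1\eta\langle\bar K,\bar e\rangle_T+\frac{\mathcal E}{2DnT\eta^2}. \tag{13}$$

Combining (13) for $D=D_2$ with (11) proves (2). □

The values of $D_2$ and $D_3$ played no part in either lemma, and they can be removed.

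**Corollary 1.** *Under Assumptions 1–4, if $\eta L\le\frac{1-\rho}{10}$, then*

$$D_1\|\bar H\|_T^2+\frac12\Big\|\bar K-\frac{\bar e}{\eta}\Big\|_T^2\le\frac{\mathbb Ef(\bar\theta^0)-\mathbb Ef(\bar\theta^T)}{\eta T}+\frac{L\eta\sigma_1^2}{n}+\Big(\frac{2L}{nT\eta}+\frac1{nT\eta^2}\Big)\mathcal E+\frac Qn .$$

**Proof (Corollary 1).** Inequality (12) used only $\eta L\le\frac{1-\rho}{10}$. Combine it with (11), $\|X\|_T\le s$, and (13) for $D=\frac12$. □

If $\mathcal E=0$ and $f$ is bounded below, a step length of order $\sqrt{n/T}$ recovers the rate $O(1/\sqrt{nT})$ for large $T$. In that error-free case, a step-length condition without the factor $\sqrt n$ was already known [3].

**Remark 1.** Within the stated range, $D_2$ vanishes only at $\eta^2=\frac{(1-\rho)^2}{108nL^2}$. The formula in [8] divides by zero there, so requiring $D_2\ne0$ loses nothing. Corollary 1 covers that step length as well.

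**Remark 2.** The theorem is false without the absolute values in Assumption 4. Take the 4-cycle with weight $\frac12$ on each edge and no self-loops. Its eigenvalues are $1,0,0,-1$, so $\max\{\lambda_2,\lambda_4\}=0$. Let $d=1$, $f_i(\theta)=\frac12\max\{\theta,0\}^2$ and $\Theta^0=(1,0,1,0)^\top$, with no noise and no errors. By induction, in round $t$ two opposite clients hold $1$ and the other two hold $-t\eta$. Hence $\bar H^t=\frac12$, and the left side of (2) is at least $D_1/4>0$. Under either meaning of $\Theta^*$, the right side is at most a constant divided by $T$.

## 5 COMPARISON WITH EARLIER PROOFS

The non-convex analyses in [3, 6, 8] all contain a descent step like Lemma 2, so the comparison concerns Lemma 1.

**Expansion through matrix products.** Lemma 1 replaces both Lemma 1 and Lemma 2 of [8]. Each mixing matrix is used only once, through (3). Moreover, the bound (8) does not contain $\nabla f(\bar\theta^t)$. The two absorption steps that create $D_3$ and $D_2$ in [8] are therefore absent.

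**Per-round recursion.** The technique of [3, 4] can be adapted to (1). Because $e^t$ may be correlated with $Z^t$, the noise cannot be split off from the whole update. One would instead begin with

$$\mathbb E\|X^{t+1}\|^2\le(1+\beta)\big(\rho^2\,\mathbb E\|X^t\|^2+n\eta^2\sigma_1^2\big)+(1+\beta^{-1})\,\mathbb E\|V^t\|^2 .$$

One then fits $\beta$ to the spectral gap, splits $\|V^t\|^2$ into squares, checks that the resulting coefficient of $\mathbb E\|X^t\|^2$ stays below one by a fixed fraction of the gap, and sums the recursion.

Line (10) and one scalar inequality replace all these steps. The square of $V$ has the favorable sign in (10) and is discarded. The initial and final disagreements both lie inside $s$, so neither needs separate treatment. The two scales $1/p$ and $1/p^2$ come from the constant and linear coefficients of the quadratic.

The saving over the recursion is smaller than the saving over [8], and it has a cost. A recursion gives a useful bound on the disagreement in each individual round, whereas Lemma 1 bounds only the sum. Theorem 1 needs only the sum.

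## 6 CONCLUSION

We proved the convergence theorem for *DLLR-OA* from the standard descent step and one quadratic inequality for the total disagreement. That inequality comes from rearranging the update so that one side consists of two orthogonal terms. The argument covers time-varying topologies, unequal initial models and dependent errors without extra steps, and it gives smaller spectral-gap terms than the original statement.
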